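# Bounding the Value Error of a Multi-step Model One Coordinate at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent can evaluate a policy by iterating a one-step model, or by using a multi-step model that predicts each future state from the initial state and the intervening actions. Asadi, Misra, Kim, and Littman (2019) compared these options for learned ReLU networks. In their main theorem, the multi-step model reduces the coefficient of a principal error term from quadratic to linear in the horizon. We give a shorter proof, which needs neither a vector-contraction inequality nor a smoothness theorem for value functions. It imports only McDiarmid's inequality. The printed statement is false, so we prove it with corrected constants and with its implicit hypotheses made explicit. Counterexamples justify each change. Both horizon dependences are retained, and the multi-step bound is slightly sharpened.

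## 1 Introduction

Model-based reinforcement learning uses a learned simulator in place of the environment. When the simulator is applied to its own predictions, early mistakes affect every later step. This effect has been quantified for Lipschitz models (Venkatraman et al., 2015; Asadi et al., 2018a), and for deterministic environments with rollout policies that ignore the state (Talvitie, 2017).

Asadi et al. (2019) proposed training a separate predictor for each horizon, a collection they call $\mathrm{M}^3$. Their main result, Theorem 3, bounds the error of an $H$-step value estimate by $\frac{H(H-1)}2(C_1+C_2)$ for a one-step model, and by $(H-1)C_1+\frac{H(H-1)}2C_2$ for $\mathrm{M}^3$. Later work compares direct and recursive prediction in other settings (Somalwar et al., 2026; Li et al., 2026), but we know of no other proof of this theorem.

The original argument treats the two rollouts separately and imports a Lipschitz bound on value functions (Asadi et al., 2018b). It then passes to a vector-valued Rademacher complexity through the inequality of Maurer (2016), and returns to scalar functions to apply a second contraction theorem (Ledoux and Talagrand, 1991).

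Our contribution is a more direct route. We feed the real actions to the model, which handles both rollouts with one inequality. We then split the $\ell_1$ loss into coordinates *before* symmetrizing, so that vector-valued complexity never arises. What remains is one elementary lemma about scalars, which we prove and use twice.

The individual techniques are known. The one-step recursion is that of Venkatraman et al. (2015) and Asadi et al. (2018a). Symmetrization follows Bartlett and Mendelson (2002). Additivity over coordinates appears in Maurer (2016, Section 4.1) and at a later stage of the original proof; see also Raman et al. (2023) on decomposable losses. Splitting an absolute value inside a convex function is a device of Golowich et al. (2018), who use an exponential where we use a square.

## 2 Background and Notation

We consider a Markov decision process with states in $[-1,1]^d$, a finite action set $\mathcal A$, a deterministic transition $T_1$, a known reward $R$, and a horizon $H\ge2$. The policy $\pi$ is fixed and may be stochastic. A *real trajectory* starts with $s_1$ drawn from a stationary distribution of $\pi$, and continues by $a_h\sim\pi(\cdot\mid s_h)$ and $s_{h+1}=T_1(s_h,a_h)$.

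### 2.1 Lipschitz Continuity

Fix any norm with $\|\cdot\|\le\|\cdot\|_1$, such as an $\ell_p$ norm. We write $L=\mathrm{Lip}^{\mathcal A}(R)$, so that
$$|R(s,a)-R(s',a)|\le L\|s-s'\|\qquad\text{for all }s,s',a .$$

### 2.2 Rademacher Averages

Throughout, $\sigma_1,\dots,\sigma_n$ are independent uniform signs. The next lemma is due to Ledoux and Talagrand (1991, equation 4.20). Its short proof is in the Appendix, along with all other proofs.

**Lemma 1.** *Let $K\subset\mathbb R^n$ be nonempty and bounded. Let each $\varphi_i:\mathbb R\to\mathbb R$ be 1-Lipschitz with $\varphi_i(0)=0$, and let $G:\mathbb R\to\mathbb R$ be convex and nondecreasing. Then*
$$\mathbb E\,G\Big(\sup_{t\in K}\sum_i\sigma_i\varphi_i(t_i)\Big)\le\mathbb E\,G\Big(\sup_{t\in K}\sum_i\sigma_it_i\Big).$$

We also use the inequality of McDiarmid (1989). Suppose $\Phi$ is a function of $n$ independent variables, and changing any one of them changes $\Phi$ by at most $c$. Then $\Phi\le\mathbb E\Phi+c\sqrt{n\ln(1/\delta)/2}$ with probability at least $1-\delta$.

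### 2.3 Transition Models

The sequence $\mathbf a_h=\langle a_1,\dots,a_h\rangle$ is encoded by concatenating $h$ one-hot vectors, so $\|\mathbf a_h\|_2^2=h$. Let $\mathcal F_h$ consist of the $[-1,1]$-valued networks
$$f(s,\mathbf a_h)=\sum_{l=1}^m w_l\,\mathrm{ReLU}(u_l^\top s+v_l^\top\mathbf a_h),\qquad \|w\|_1,\ \|u_l\|_2,\ \|v_l\|_2\le1 .$$
Asadi et al. leave the norm on $u_l,v_l$ unnamed in their definition and take it to be $\ell_1$ in their proof. Our class contains that one.

An $h$-step model is an element $\widehat T_h\in\mathcal F_h^d$. The data are $n=|D|$ independent real trajectories, indexed by superscripts. The generalization and training errors are
$$\varepsilon_h=\mathbb E\big\|s_{h+1}-\widehat T_h(s_1,\mathbf a_h)\big\|_1,\qquad \widehat\varepsilon_h=\frac1n\sum_{i=1}^n\big\|s^i_{h+1}-\widehat T_h(s^i_1,\mathbf a^i_h)\big\|_1 .$$
The proof also applies if each horizon has its own independent dataset: treat the $i$th examples of all horizons as one sample.

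## 3 Rollouts with the Two Models

A rollout starts at $\widehat s_1=s_1$, draws $a_h\sim\pi(\cdot\mid\widehat s_h)$, and sets
$$\widehat s_{h+1}=\widehat T_1(\widehat s_h,a_h)\quad\text{(one-step)},\qquad \widehat s_{h+1}=\widehat T_h(s_1,\mathbf a_h)\quad\text{(multi-step)}.\tag{1}$$
Let $V_H^\pi(s_1)$ and $\widehat V_H^\pi(s_1)$ be the expected sums of the first $H$ rewards along a real trajectory and along a rollout. We want to bound
$$\mathcal E:=\Big|\mathbb E_{s_1}\big[V^\pi_H(s_1)-\widehat V^\pi_H(s_1)\big]\Big| .$$

We use two conditions, the second only for the one-step model.

- **(A)** When (1) is driven by the actions of a real trajectory, $\pi(\cdot\mid\widehat s_h)=\pi(\cdot\mid s_h)$ almost surely for all $h\le H$.
- **(B)** $\|\widehat T_1(s,a)-\widehat T_1(s',a)\|\le\|s-s'\|$ for all $s,s',a$.

Asadi et al. assume (A) in the middle of the proof of their Theorem 2. Condition (B) is automatic when the hidden weights are $\ell_1$-bounded and $\|\cdot\|=\|\cdot\|_\infty$. Neither condition can simply be dropped (see Section 6).

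## 4 Value-Function Error Bounds

We first bound the value error by the generalization errors.

**Lemma 2.** *For a one-step model satisfying (A) and (B), $\ \mathcal E\le\frac{H(H-1)}2L\varepsilon_1$. For a multi-step model satisfying (A), $\ \mathcal E\le L\sum_{h=1}^{H-1}\varepsilon_h$.*

Both bounds are multiples of a sum $\varepsilon_1+\dots+\varepsilon_k$. It is therefore enough to control this sum, and no union bound over horizons is needed.

## 5 Analysis of Generalization Error

Put $S:=\mathbb E\sqrt{\sum_{i=1}^n\|s_1^i\|_2^2}$, and fix $\delta\in(0,1)$.

**Lemma 3.** *Fix $1\le k<H$. With probability at least $1-\delta$, all choices of $\widehat T_1,\dots,\widehat T_k$ satisfy*
$$\sum_{h=1}^k(\varepsilon_h-\widehat\varepsilon_h)\le\frac{2\sqrt2\,d}{n}\sum_{h=1}^k\big(S+\sqrt{nh}\big)+kd\sqrt{\frac{2\ln(1/\delta)}n}.$$

The cases $k=1$ and $k=H-1$ give the main theorem.

**Theorem 1** (Theorem 3 of Asadi et al., 2019, corrected). *Let $\Delta$ bound the training errors of the models in use, and define*
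$$C_1:=L\Big(\frac{2\sqrt2\,d}{n}S+d\sqrt{\frac{2\ln(1/\delta)}{n}}+\Delta\Big),\qquad C_2:=L\,\frac{2\sqrt2\,d}{\sqrt n}.$$
*Each of the following holds with probability at least $1-\delta$ over the data.*

- *Every one-step model satisfying (A) and (B) has*
$$\mathcal E\le\frac{H(H-1)}2C_1+\frac{H(H-1)}2C_2 .$$
- *Every multi-step model satisfying (A) has*
$$\mathcal E\le(H-1)C_1+C_2\sum_{h=1}^{H-1}\sqrt h\ \le\ (H-1)C_1+\frac{H(H-1)}2C_2 .$$

Like the original argument, the theorem is uniform over the class, so it covers training-error minimizers. In the multi-step case it also reduces the coefficient of $C_2$ to at most $\frac23H^{3/2}$.

## 6 Discussion

Theorem 1 differs from the printed statement in four respects. For each, Appendix A.2 shows that undoing the change makes the theorem false, even when the other changes are kept.

| | Printed statement | Theorem 1 | Example |
|---|---|---|---|
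| Confidence term | $d\ln\sqrt{(1/\delta)/n}$ | $d\sqrt{2\ln(1/\delta)/n}$ | 1 |
| Denominator of $C_2$ | $n$ | $\sqrt n$ | 2 |
| Summand in $S$ | $\lVert s_1^i\rVert_2$ | $\lVert s_1^i\rVert_2^2$ | 3 |
| Rollout conditions | unstated | (A), and (B) for one step | 4 |

The second change comes from the quantity $(\sum_i\|\mathbf a_h^i\|_2^2)^{1/2}$. It equals $\sqrt{nh}$, whereas Asadi et al. evaluate its counterpart as $h$. For any encoding in which it really is at most $h$, our proof gives their two bounds with the printed $C_2$.

Appendix A.3 covers two other readings of the original. First, the one-step bound also holds if (A) and (B) are replaced by the Lipschitz property of values on which Asadi et al. rely. Second, Example 3 uses Euclidean weight bounds. With $\ell_1$ bounds, one may keep the unsquared summand at the cost of doubling $C_2$.

The shorter route also justifies the printed coefficient $2\sqrt2\,d$. The original derivation omits two factors. Maurer's inequality charges the Euclidean Lipschitz constant of the $\ell_1$ loss, which is $\sqrt d$, and contraction with absolute values costs a factor of 2. With these restored, that derivation yields $4\sqrt2\,d^{3/2}$.

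## 7 Conclusion

We derived the corrected comparison between one-step and multi-step models from a coupling, a scalar contraction lemma, and one concentration inequality. Value-function smoothness, the Bellman recursion, vector-valued Rademacher complexity, and vector contraction were all unnecessary.

## 8 Future Work

Condition (A) is restrictive, and it would be useful to know how much of the multi-step advantage survives when the two action distributions are merely close. The theorem also uses a common training-error bound $\Delta$ for all horizons. Identifying dynamics for which this bound stays small is a separate question.

## Appendix

### A.1 Proofs

This subsection contains the entire proof of Theorem 1.

**Proof of Lemma 1.** We replace the $\varphi_i$ by the identity one at a time. Fix every sign except $\sigma_i$, and let $b(t)$ be the sum of the other terms. Put
$$A_\pm=\sup_t\,[b(t)\pm\varphi_i(t_i)],\qquad B_\pm=\sup_t\,[b(t)\pm t_i].$$
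Since $|\varphi_i(t_i)|\le|t_i|$, we have $\max A_\pm\le\max B_\pm$. Since $\varphi_i$ is 1-Lipschitz,
$$A_++A_-\le\sup_{t,t'}\big[b(t)+b(t')+|t_i-t_i'|\big]=B_++B_- ,$$
where the equality uses the symmetry between $t$ and $t'$.

Now move $A_+$ and $A_-$ apart, keeping their sum fixed, until the larger equals $\max B_\pm$. By convexity, the sum of their $G$-values does not decrease. The smaller is then at most $\min B_\pm$, so monotonicity gives $G(A_+)+G(A_-)\le G(B_+)+G(B_-)$. Average over the other signs. ∎

**Proof of Lemma 2.** Drive (1) with the real actions. Given the past, $a_h$ has law $\pi(\cdot\mid s_h)=\pi(\cdot\mid\widehat s_h)$ by (A). So $(\widehat s_h,a_h)_{h\le H}$ is distributed as a rollout, and
$$\mathcal E=\Big|\mathbb E\sum_{h=1}^H\big[R(s_h,a_h)-R(\widehat s_h,a_h)\big]\Big|\le L\sum_{h=1}^{H-1}\mathbb E\|s_{h+1}-\widehat s_{h+1}\| .$$
For the multi-step model, the $h$th expectation on the right is at most $\varepsilon_h$. For the one-step model, (B) gives
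$$\|s_{h+1}-\widehat s_{h+1}\|\le\|s_{h+1}-\widehat T_1(s_h,a_h)\|+\|s_h-\widehat s_h\| .$$
By stationarity and induction, the $h$th expectation is then at most $h\varepsilon_1$. ∎

**Proof of Lemma 3.** Fix a horizon $h$ and a coordinate $j$. Write $x_i=(s_1^i,\mathbf a_h^i)$, let $y_i$ be the $j$th coordinate of $s^i_{h+1}$, and let $(x,y)$ be a fresh copy of this pair. Define
$$\Phi_{h,j}=\sup_{f\in\mathcal F_h}\Big[\mathbb E|y-f(x)|-\frac1n\sum_i|y_i-f(x_i)|\Big].$$
The left side of the lemma is at most $\Phi=\sum_{h\le k}\sum_{j\le d}\Phi_{h,j}$. Replacing one trajectory changes $\Phi$ by at most $2kd/n$. By McDiarmid's inequality, it suffices to prove
$$n\,\mathbb E\Phi_{h,j}\le2\sqrt2\,\big(S+\sqrt{nh}\big).\tag{2}$$

*Removing the loss.* Take an independent copy $(x_i',y_i')_{i\le n}$ of the sample. Jensen's inequality and the exchangeability of each example with its copy give
$$
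\begin{aligned}
n\,\mathbb E\Phi_{h,j}&\le\mathbb E\sup_f\sum_i\sigma_i\big(|y_i'-f(x_i')|-|y_i-f(x_i)|\big)\\
&\le2\,\mathbb E\sup_f\sum_i\sigma_i|y_i-f(x_i)|\ \le\ 2\,\mathbb E\sup_f\sum_i\sigma_if(x_i).
\end{aligned}
$$
The last step is Lemma 1 with $G(t)=t$ and $\varphi_i(t)=|y_i-t|-|y_i|$, since $\sum_i\sigma_i|y_i|$ has mean zero.

*Removing the network.* Condition on the data and put
$$Z(\sigma)=\sup_{\|u\|_2,\|v\|_2\le1}\sum_i\sigma_i\,\mathrm{ReLU}(u^\top s_1^i+v^\top\mathbf a_h^i)\ \ge0 .$$
Because $\|w\|_1\le1$,
$$\sup_f\sum_i\sigma_if(x_i)\le\max\{Z(\sigma),Z(-\sigma)\}\le\sqrt{Z(\sigma)^2+Z(-\sigma)^2}.$$
By Jensen's inequality, the right side has mean at most $\sqrt2\,(\mathbb E_\sigma Z^2)^{1/2}$. Apply Lemma 1 with $\varphi_i=\mathrm{ReLU}$ and $G(t)=\max(t,0)^2$, then the triangle inequality in $L^2$ and the orthogonality of the signs:
$$
\begin{aligned}
(\mathbb E_\sigma Z^2)^{1/2}&\le\Big(\mathbb E_\sigma\Big(\Big\|\sum_i\sigma_is_1^i\Big\|_2+\Big\|\sum_i\sigma_i\mathbf a_h^i\Big\|_2\Big)^2\Big)^{1/2}\\
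&\le\sqrt{\sum_i\|s_1^i\|_2^2}+\sqrt{nh}.
\end{aligned}
$$
Averaging over the data proves (2). ∎

**Proof of Theorem 1.** On the event of Lemma 3, training errors at most $\Delta$ imply
$$L\sum_{h\le k}\varepsilon_h\le kC_1+C_2\sum_{h\le k}\sqrt h .$$
Substitute this into Lemma 2, with $k=1$ for the one-step model and $k=H-1$ for the multi-step model. ∎

### A.2 Counterexamples to the Printed Statement

Here $\|\cdot\|=\|\cdot\|_1$. When there is only one action, its encoding is the scalar 1 and (A) holds trivially.

**Example 1 (confidence term).** The printed term tends to $-\infty$ as $n$ grows, so the bound eventually becomes negative whenever $L>0$. The original appendix has $d\sqrt{\ln(1/\delta)/n}$ instead, which is still too small.

Take $d=1$, $H=2$, one action, $T_1(s,a)=R(s,a)=s$, and $s_1$ uniform on $\{\pm1\}$. The model $\widehat T_1\equiv1$ has $\mathcal E=1$ and $\Delta=1-\bar s$, where $\bar s$ is the sample mean. With confidence term $c\sqrt{\ln(1/\delta)/n}$, the theorem would assert
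$$\Pr\big(\sqrt n\,\bar s>4\sqrt2+c\sqrt{\ln(1/\delta)}\big)\le\delta .$$
Let $n\to\infty$ and then $\delta\to0$. The central limit theorem and the Gaussian tail force $c\ge\sqrt2$.

**Example 2 (order of $C_2$).** Suppose $C_2$ were $o(n^{-1/2})$. Take $d=1$, $T_1\equiv0$, $R(s,a)=s$, two equally likely actions, and $H=2r$. Then $S=0$.

Among the events "action $a$ occurs at position $l$" with $l\le r$, choose one with the smallest empirical frequency $p\le\frac12$. Let $\widehat T_h$ be its indicator for $h\ge r$, and the constant $p$ for $h<r$. Each model is a single ReLU unit with $\|v\|_1\le1$ and training error $\Delta=p$. Moreover,
$$\mathcal E=(H-1)\Delta+r\big(\tfrac12-p\big).$$
As $n\to\infty$, $\sqrt n(\frac12-p)$ converges in law to $\frac12\max_{l\le r}|g_l|$, where the $g_l$ are independent standard Gaussians. The multi-step bound therefore fails with limiting probability at least
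$$\Pr\Big(\max_{l\le r}|g_l|>4\sqrt{2\ln(1/\delta)}\Big),$$
which exceeds $\delta$ for large $r$.

The one-step bound fails as well. Keep $T_1$ and $R$, and take $H=2$ with $2n$ equally likely actions. Let $\widehat T_1$ equal $n^{-1/2}$ on $n$ unseen actions and 0 on the others, so that $\|v\|_2=1$. Then $\Delta=0$ and $\mathcal E=1/(2\sqrt n)$. This exceeds the bound for $\delta=0.9$ and large $n$.

**Example 3 (the square in $S$).** Let $q\ge2$ be a power of two. Take $n=q/2$, $d=2q$, $H=2$, one action, and identity dynamics. Write states as $(x,y)\in\mathbb R^q\times\mathbb R^q$, with reward $\|y\|_1-\|x\|_1$. The initial state is $(x,0)$, where $x$ is a uniformly chosen row of a $q\times q$ Hadamard matrix.

Let $u$ be $1/q$ times the sum of the unseen rows. Then $\|u\|_2\le1$, and $u^\top x$ is 1 on unseen rows and 0 on seen rows. Predict 0 in the first $q$ coordinates, and
$$\tfrac12\mathrm{ReLU}(u^\top x)-\tfrac12\mathrm{ReLU}(u^\top x-1)$$
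in each of the others. This gives $\Delta=q$ and $\mathcal E\ge q+q/4$. Without the square, the multi-step bound would be $q+O(q^{3/4})$ for fixed $\delta$.

**Example 4 (rollout conditions).** For (A), take $d=1$, $H=2$, $T_1\equiv0$, $\widehat T_1\equiv\frac12$, and $R(s,a)=a\in\{0,1\}$. Let $\pi$ choose action 0 at state 0 and action 1 elsewhere. Condition (B) holds, and both bounds vanish because $L=0$. Yet $\mathcal E=1$.

For (B), take $d=H=3$, one action, $T_1\equiv0$, and $R(s,a)=\|s\|_1$. Let $\widehat T_1$ map $(x,y,z)$ to $(1,\mathrm{ReLU}(x),\mathrm{ReLU}(x))$. The rollout visits $0$, $(1,0,0)$, and $(1,1,1)$, so $\mathcal E=4$. Since $\Delta=1$, the one-step bound tends to 3 as $n\to\infty$.

### A.3 Two Variants

Neither variant is needed for Theorem 1.

**Lipschitz values in place of (A) and (B).** Suppose the one-step values satisfy $\mathrm{Lip}(\widehat V_k^\pi)\le kL$ for $k<H$. This is the property that Asadi et al. use, and their telescoping argument then applies. Along a real trajectory,
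$$\mathbb E\,\widehat V^\pi_{H-h+1}(s_h)=\mathbb E\big[R(s_h,a_h)+\widehat V^\pi_{H-h}(\widehat T_1(s_h,a_h))\big],$$
where $\widehat V_0^\pi=0$. Summing over $h\le H$ and using stationarity gives
$$\mathcal E=\Big|\sum_{h<H}\mathbb E\big[\widehat V^\pi_{H-h}(s_{h+1})-\widehat V^\pi_{H-h}(\widehat T_1(s_h,a_h))\big]\Big|\le\frac{H(H-1)}2L\varepsilon_1 .$$
Lemma 3 now yields the same one-step bound.

**The unsquared norm under $\ell_1$ weight bounds.** Suppose $\|u_l\|_1,\|v_l\|_1\le1$. Given vectors $b^i$ with entries in $[-1,1]$, put $q_j=\sum_i(b_j^i)^2\le n$. The triangle inequality gives $\|q\|_2\le\sum_i\|b^i\|_2$. Termwise comparison with Gaussian moments then gives
$$\mathbb E_\sigma\Big\|\sum_i\sigma_ib^i\Big\|_\infty^6\le15\sum_jq_j^3\le15n\Big(\sum_i\|b^i\|_2\Big)^2 .$$
Repeat the last step of the proof of Lemma 3 with $\ell_1$ balls and sixth powers. With $M=\sum_i\|s_1^i\|_2$, we obtain
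$$\mathbb E_\sigma\sup_f\sum_i\sigma_if(x_i)\le30^{1/6}\big(n^{1/6}M^{1/3}+n^{1/2}h^{1/6}\big)\le\sqrt2\big(\sqrt M+2\sqrt{nh}\big).$$
The last inequality uses $n^{1/6}M^{1/3}\le\frac13\sqrt n+\frac23\sqrt M$ and $\frac23\cdot30^{1/6}<\sqrt2$. For this class, Theorem 1 therefore also holds with the printed $\mathbb E\sqrt M$ in place of $S$ and $2C_2$ in place of $C_2$.
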